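# What function does a minimum norm ReLU network learn from noisy data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the function learned when a two-layer ReLU network of unbounded width interpolates noisy multivariate data with the least Euclidean norm of its weights, biases being unregularized. The inputs are uniform on a sphere of any fixed dimension $d\ge7$, the target is any bounded function, and the noise is Gaussian with variance $\sigma^2$. As the sample grows, every such network makes the same predictions as cubic spline interpolation, that is, as a network whose hidden layer is random and untrained. We also obtain the exact growth of the norm and the limiting law of the prediction error, whose variance is asymptotic to $3\sigma^2/d$ for large $d$.

## 1 Introduction

A wide enough network can fit any labels, so what it learns depends on which fit is selected. Weight decay selects the fit of least norm. Savarese, Evron, Soudry and Srebro (2019) solved this problem for one input and one hidden layer: the linear spline is a minimum norm fit. They related it to the simplicial interpolation of Belkin, Hsu and Mitra (2018), whose asymptotic excess risk in dimension $d$ is at most $2\sigma^2/(d+2)$, and asked whether the connection survives with several inputs.

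Ongie et al. (2020) computed the multivariate representation cost through the Radon transform. This describes the penalty, but does not say what its minimizer predicts. Mallinar et al. (2022) observed that networks interpolating noise have an error that is bounded but does not vanish. Joshi, Vardi and Srebro (2024) proved this for one input and $L_p$ losses with $p<2$. For classification with a constant target, Kornowski, Yehudai and Shamir (2023) treated one input and the regime $d\gtrsim n^2$, and found experimentally that the error falls gradually in between.

More is known outside neural networks. Non-Euclidean interpolation has been analyzed in high dimensional linear models (Koehler et al., 2021; Wang, Donhauser and Yang, 2022; Barzilai and Shamir, 2026). In fixed dimension there are inconsistency results for kernel and Sobolev norms (Rakhlin and Zhai, 2019; Karhadkar et al., 2026). None of these works determines the multivariate minimum norm network.

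In Theorem 3.1 we determine it for noisy data on the sphere. If $\hat f_n$ is any minimum norm network and $s_n$ is the cubic spline interpolant of the same $n$ points, then at a fresh input $x$,
$$\hat f_n(x)-s_n(x)\to0\quad\text{in probability.}$$
Neither predictor converges to the target, so the two make the same errors. With one input, training the hidden layer is what distinguishes linear from cubic splines (Williams et al., 2019). On the sphere this distinction disappears.

Section 4 gives a geometric explanation. In Section 5 we show that the limiting error has variance $(3+o(1))\sigma^2/d$. The network thus uses a different interpolation rule from that of Belkin et al., but benefits from dimension at the same rate.

## 2 Infinite Width Networks and Cubic Splines

Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^d\subset\mathbb R^{d+1}$. Let $y_i=f^*(x_i)+\sigma\xi_i$, with $f^*$ bounded and measurable, $\sigma>0$, and independent standard Gaussians $\xi_i$. We consider networks of arbitrary width $k$,
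$$f_\theta(x)=\sum_{i=1}^k a_i[w_i\cdot x-b_i]_++c,\qquad C(\theta)=\frac12\sum_{i=1}^k\big(a_i^2+|w_i|^2\big).$$

**Problem 1** is to minimize $C(\theta)$ subject to $f_\theta(x_i)=y_i$. By rescaling units (Neyshabur et al., 2014; Savarese et al., 2019), this amounts to minimizing $\sum|a_i|$ over units $u=(w,b)$ in the compact set $\mathcal U=\mathbb S^d\times[-1,1]$. We write $F_1(y)$ for the minimum and $\hat f_n$ for any measurable choice of minimizer.

**Problem 2** is to interpolate by $\int a(u)[w\cdot x-b]_+du$ with least $\|a\|_{L^2(\mathcal U)}$. Here $du=dw\,db$, and measures on spheres and rotation groups are normalized. This corresponds to training only the output layer. We write $F_2(y)$ for the minimum. The solution $s_n$ is the interpolant for the cubic spline kernel
$$\int_{\mathcal U}[w\cdot x-b]_+[w\cdot x'-b]_+du=\frac13+\frac{x\cdot x'}{d+1}+c_d|x-x'|^3 .$$

For a finitely supported measure $\lambda=\sum\lambda_i\delta_{x_i}$, put $Z_\lambda(u)=\sum\lambda_i[w\cdot x_i-b]_+$. The dual feasible sets of the two problems are
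$$\mathcal D_1=\Big\{\lambda:\sum\lambda_i=0,\ \|Z_\lambda\|_\infty\le1\Big\},\qquad \mathcal D_2=\{\lambda:\|Z_\lambda\|_2\le1\}.$$
We omit the index in statements that hold for both. By duality, $F(y)$ is the maximum of $\lambda\cdot y$ over $\lambda\in\mathcal D$ supported on the sample. We set $\operatorname{cost}(g)=\sup_{\lambda\in\mathcal D}\lambda(g)$.

Let $h=(|\mathbb S^d|/n)^{1/d}$ be the spacing of the data, where $|\mathbb S^d|$ is surface area. Let $p(t)$ be the density of one coordinate of $w$, and $\tilde p(t)=p(t)(1-t^2)^{3/2}$. Define
$$N_1(r)^2=2p(0)\,r^3\log(1/r),\qquad N_2(r)^2=r^3\int\tilde p .$$
A *normalized dual vector* is an element of $\sqrt n\,N(h)\mathcal D$ supported on the sample.

**The local limit.** At scale $h$ the sphere looks like $\mathbb R^d$. A *profile* is a real function $\beta$ on $\mathbb R^d$ with $\hat\beta\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Radon inversion gives
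$$\beta(z)=\int_{\mathbb S^{d-1}\times\mathbb R}P_\beta(\omega,s)[\omega\cdot z-s]_+\,d\omega\,ds,$$
where the Fourier transform of $P_\beta$ in $s$ is a constant times $|k|^{d+1}\hat\beta(k\omega)$.

Set $\|\beta\|=\|P_\beta\|_2$. This is a multiple of the Sobolev seminorm of order $(d+3)/2$. Completion gives the space $\mathcal H$ of Duchon (1977), which consists of continuous functions and is a Hilbert space modulo affine functions.

Let $\Pi=\{z_j\}$ be a unit intensity Poisson process in $\mathbb R^d$. Let $\beta^*$ be the least norm function in $\mathcal H$ that is $1$ at the origin and $0$ on $\Pi$. Let $\beta_j^*$ be the least norm function that is $1$ at $z_j$ and $0$ on the rest of $\Pi$. Define
$$\kappa=\|\beta^*\|^2,\qquad\bar\kappa=\mathbb E\kappa,\qquad L_j=\beta_j^*(0),\qquad S=\sum_jL_j^2 .$$
Comparison with a rescaled bump gives $0<\kappa\le C\operatorname{dist}(0,\Pi)^{-3}$, so $\bar\kappa<\infty$.

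## 3 Noisy Data on the Sphere

**Theorem 3.1.** *Fix $d\ge7$, and let $x$ be uniform on $\mathbb S^d$ and independent of the sample. As $n\to\infty$:*

1. *$\hat f_n(x)-s_n(x)\to0$ in probability.*
2. *$\hat f_n(x)-f^*(x)$ converges in law to $\sigma\sqrt S\,\xi$, with $\xi$ standard Gaussian and independent of $S$.*
3. *The minimal cost, which is of order $n^{(d+3)/(2d)}/\sqrt{\log n}$, satisfies*
$$F_1(y)=(1+o_P(1))\,\sigma\sqrt{\frac{n\bar\kappa}{2p(0)h^3\log(1/h)}}.$$

*Moreover, $\mathbb E[\kappa S]=3\bar\kappa/d$.*

The proof uses four lemmas, proved in Appendices A–D. Fix $q$ with
$$\frac{2d}{d-3}<q<\frac{2d}3,$$
which is possible because $d\ge7$. Its conjugate exponent satisfies $q'<2d/(d+3)$. Let $W(z)=(1+|z|)^{-d-1/2}$.

The first lemma replaces exact splines by local ones. A *rule* maps a point configuration in $\mathbb R^d$ to one of finitely many profiles, according to which cubes of a fixed finite grid are occupied.

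**Lemma 3.2.** *We have $\mathbb E[\kappa S]\le3\bar\kappa/d$ and $\mathbb ES^{q/2}<\infty$. For every $\eta>0$ there is a rule, called an $\eta$-rule, whose output $\beta$ satisfies the following.*

1. *For every configuration, either $\beta=0$, or $|\beta(0)-1|\le\eta$ and $|\beta|\le\eta W$ on the configuration.*
2. *On $\Pi$, $\mathbb P(\beta=0)\le\eta$ and $\mathbb E\big|\|\beta\|^2-\kappa\big|\le\eta$.*
3. *Apply the rule around each $z_j$ to the other points of $\Pi$, in independent uniformly random frames. The resulting functions $\beta_j$ satisfy $\big\|(\sum_j(\beta_j(0)-L_j)^2)^{1/2}\big\|_q\le\eta$.*

A frame on the sphere is a rotation $O\in SO(d+1)$, based at $x_O=Oe_{d+1}$. At scale $r$, let $z_O(x)\in\mathbb R^d$ have length $|x-x_O|/r$ and the direction of the first $d$ coordinates of $O^{-1}x$. The second lemma is the main one. It bounds the $\ell_1$ cost of a martingale sum by its Hilbert norm, with the sharp constant.

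**Lemma 3.3.** *Fix $\eta>0$ and finitely many profiles. At each scale $r$ there are functions $\phi_{\beta,O}$ on $\mathbb S^d$ such that, for every $K$ and uniformly as $r\to0$,*
$$|\phi_{\beta,O}(x)-\beta(z_O(x))|\le o(1)\,(1+|z_O(x)|)^{-K}.\tag{1}$$
*Let $(c_i,\beta_i,O_i)_{i\le m}$ be adapted to a filtration $(\mathcal F_i)$, with $|c_i|\le C$ and $r^{-2}\le m\le r^{-C}$. Suppose that $\mathbb P(O_i\in\cdot,\ c_i\ne0\mid\mathcal F_{i-1})$ is at most $D$ times Haar measure, where $1\le D\le\log^C(1/r)$. Put $\phi_i=\phi_{\beta_i,O_i}$ and*
$$g=\sum_i\big(c_i\phi_i-\mathbb E[c_i\phi_i\mid\mathcal F_{i-1}]\big).$$
*Then, uniformly over such sequences,*
$$N(r)\,\mathbb E\operatorname{cost}(g)\le(1+\eta)\Big(\sum_i\mathbb E\,c_i^2\|\beta_i\|^2\Big)^{1/2}+o(\sqrt m).\tag{2}$$
*Also, for any $m$ frames with $r$-separated base points, $\operatorname{cost}(\sum\pm\phi_i)\le C\sqrt m\,r^{-3/2}$.*

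**Lemma 3.4.** *We have $F_1(\xi)\ge(1-o_P(1))\sqrt{n\bar\kappa}/N_1(h)$. In both problems, $\mathbb E[\mathbf 1_{E_n}F(\xi)]\ge(1-o(1))\sqrt{n\bar\kappa}/N(h)$ whenever $\mathbb P(E_n)\to1$.*

**Lemma 3.5.** *There is a constant $C$ such that, with probability tending to one, every normalized dual vector satisfies $\frac1n\sum_i|\lambda_i|^{q'}\le C$.*

We verify the density condition of Lemma 3.3 through entropy. Suppose independent pairs $(O_i,\xi_i)_{i\le m}$ with Haar frames are revealed in turn. Before they are revealed, we either reveal a variable with at most $e^H$ values or condition on an event of probability at least $e^{-H}$.

Let $\rho_i$ be the conditional density of $O_i$ given the past. The chain rule for relative entropy gives $\sum\mathbb E\log\rho_i(O_i)\le H$, and the negative part of each $\log\rho_i(O_i)$ has mean at most $1$. Hence
$$\mathbb E\,\#\{i:\rho_i(O_i)>D\}\le\frac{H+m}{\log D}.\tag{3}$$
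To *skip at level $D$* is to set $c_i=0$ at these steps. This enforces the density condition.

**Proof of Theorem 3.1.** Take $\sigma=1$ and treat both problems at once. We first identify the optimal dual vector, and then read the predictions from its signs.

Let $\lambda$ be the optimal normalized dual vector of least Euclidean norm, replaced by $0$ when the event of Lemma 3.5 fails. It is permutation equivariant, and $\mathbb E|\lambda_i|^{q'}\le C$.

The functions $f_0=\int a(u)[w\cdot x-b]_+du$ with $a\in L^2$ are dense in $L^q$, because a density that annihilates all units has zero one-dimensional marginals. Each such $f_0$ has finite cost. By Hölder's inequality and Lemma 3.5, the pairing of $f^*$ with normalized dual vectors is therefore uniformly $o(n)$, in mean on that event. So Lemma 3.4 gives
$$\mathbb E\,\lambda\cdot\xi/n\ge\sqrt{\bar\kappa}-o(1).\tag{4}$$

*Step 1: old and new points.* Fix $t\in(0,1)$. We choose, in this order, $T$ large, $D$ large, $\eta$ small, $\delta$ small, $\eta'$ small and $T'$ large, and then let $n\to\infty$. Constants $C$ do not depend on these choices.

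Call the first $n'=\lceil(1-\delta)n\rceil$ points *old* and the others *new*. Use the scale $r=(|\mathbb S^d|/n')^{1/d}$, and give each $x_i$ a uniformly random frame $O_i$.

For old $i$, let $\beta_i$ be the output of an $\eta'$-rule on the other old points, seen in the coordinates $z_{O_i}$. For new $j$, let $\beta_j$ be the output of an $\eta$-rule on the old points. Write $[\cdot]_T$ for clipping to $[-T,T]$, and define
$$G(x)=\sum_{i\text{ old}}\xi_i\,\beta_i(z_{O_i}(x)),\qquad\zeta_j=\xi_j-G(x_j),\qquad\ell_j=\frac{\|\beta_j\|^2[\zeta_j]_T}{\sqrt{\bar\kappa}}.$$
For new $j$, let $v_j\in\{\pm1\}$ be the sign of $\lambda_j-\ell_j$.

Around any point, the rescaled old sample converges to $\Pi$ with uniform frames. Rules are almost surely locally constant. With $W_{ik}=W(z_{O_i}(x_k))$, the sums $\sum_iW_{ik}$ have bounded moments of all orders. Lemma 3.2 thus gives, for large $n$:

- $\|G(x_1)-\xi_1\|_q$ is arbitrarily small when $\eta'$ is small, and $\|\zeta_n\|_q\le C$.
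- $(\|\beta_n\|^2,G(x_n))$ converges in law to a pair within $(\eta,C\eta')$ in mean of $(\kappa,\sum_jL_j\xi_j)$.

In particular,
$$\mathbb E\|\beta_n\|^2[\zeta_n]_T^2\le\bar\kappa+\mathbb E[\kappa S]+t^2.\tag{5}$$

*Step 2: a martingale that uses the signs $v_j$.* First reveal all old profiles. Then reveal the old pairs $(O_i,\xi_i)$ in turn, with $c_i=[\xi_i]_{T'}$, skipping at level $\log n$. By (3), the expected fraction skipped tends to zero. These terms have conditional mean zero, since the profiles do not depend on the labels.

Next reveal all the signs $v_j$. Then reveal the new pairs in turn, with $c_j=[\zeta_j]_T+tv_j$, skipping at level $D$. Applying (3) given the old data, the expected fraction of new steps skipped is at most $2/\log D$.

Let $g$ be the martingale sum of Lemma 3.3, taken with accuracy $\eta'$.

*Step 3: the values of $g$ on the sample.* We claim that
$$\mathbb E\lambda(g)/n\ge\sqrt{\bar\kappa}+\delta t\,\mathbb E\lambda_nv_n-C\delta t^2.\tag{6}$$
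This would follow from (4) if $g$ were $\xi_i$ at old points and $\xi_j+tv_j$ at new points. There are four errors.

(a) By (1), $\big|\sum_{\rm old}c_i\phi_i-G\big|(x_k)\le\sum_i\varepsilon_iW_{ik}$, where
$$\varepsilon_i=C_{\eta'}|\xi_i|\big(\mathbf 1\{|\xi_i|>T'\text{ or }i\text{ skipped}\}+o(1)\big).$$
Every moment of $\varepsilon_i$, averaged over $i$, is small when $T'$ is large. By Hölder's inequality, replacing the old terms by $G$, and then $G(x_i)$ by $\xi_i$ at old points, costs at most $\delta t^2$.

(b) For new $j$, we have $|\phi_j(x_k)|\le2\eta W_{jk}$ at old $x_k$, whatever the value of $O_j$. At all other points $|\phi_j|\le C_\eta W(z_{O_j}(\cdot))$. By the density condition, the subtracted conditional means add up to at most $CTD\eta\delta$ at an old point and $C_\eta TD\delta$ at a new one. They cost at most $CTD(\eta\delta+C_\eta\delta^2)$.

(c) By exchangeability and Hölder's inequality, $\mathbb E|\lambda_k|W_{jk}\le C/n$ for $j\ne k$. So the terms $c_j\phi_j(x_k)$, with $j$ new and $k\ne j$, cost at most $CT(\eta\delta+C_\eta\delta^2)$.

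(d) The remaining error at a new point is $c_j\phi_j(x_j)-\zeta_j-tv_j$. Its size is at most
$$(|\zeta_j|+1)\big(2\eta+\mathbf 1\{j\text{ skipped, or }\beta_j=0,\text{ or }|\zeta_j|>T\}\big).$$
Lemma 3.2 also holds with a slightly larger exponent than $q$, and we take the rules for that exponent. This error then has $L^q$ norm at most $t^2$, averaged over new $j$, once $T,D$ are large and $\eta$ is small. It costs at most $C\delta t^2$.

Our order of choices makes (b) and (c) at most $\delta t^2$. This proves (6).

*Step 4: identification of $\lambda$.* By (5),
$$\frac1n\sum_i\mathbb Ec_i^2\|\beta_i\|^2\le\bar\kappa+\delta\Big(\mathbb E[\kappa S]+2t\sqrt{\bar\kappa}\,\mathbb E\ell_nv_n+Ct^2\Big).$$
Also $\lambda(g)\le\sqrt n\,N(h)\operatorname{cost}(g)$ and $N(h)^2/N(r)^2\to(1-\delta)^{3/d}$. So (2) and concavity of the square root give
$$\mathbb E\lambda(g)/n\le\sqrt{\bar\kappa}+\delta\,\frac{\mathbb E[\kappa S]-3\bar\kappa/d}{2\sqrt{\bar\kappa}}+\delta t\,\mathbb E\ell_nv_n+C\delta t^2 .$$
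Comparing with (6),
$$t\,\mathbb E|\lambda_n-\ell_n|\le\frac{\mathbb E[\kappa S]-3\bar\kappa/d}{2\sqrt{\bar\kappa}}+Ct^2 .$$
The fraction is nonpositive by Lemma 3.2. Since $t$ is arbitrary, the fraction is zero, and
$$\mathbb E|\lambda_n-\ell_n|\le Ct.\tag{7}$$

*Step 5: from $\lambda$ to predictions.* Let $f$ be the chosen solution for the first $n-1$ points, and put $e_n=f(x_n)-f^*(x_n)$. The cost of $f$ is at most the optimum for all $n$ points, so $\lambda(f)\le\lambda\cdot y$. This says
$$\lambda_n(\xi_n-e_n)\ge0 .$$
On the other hand, $\ell_n(\xi_n-G(x_n))\ge0$. Hence $|\lambda_n-\ell_n|\ge|\ell_n|$ whenever $\xi_n$ lies strictly between $e_n$ and $G(x_n)$.

Fix $\varepsilon\in(0,1)$ and $K$. The event
$$\{|e_n-G(x_n)|>\varepsilon,\quad|G(x_n)|\le K,\quad\|\beta_n\|^2\ge1/K\}$$
is independent of $\xi_n$. On it, with conditional probability at least $c(\varepsilon,K)$, the variable $\xi_n$ falls between the two values at distance at least $\varepsilon/2$ from $G(x_n)$. By (7), the event has probability at most $C(\varepsilon,K)t$.

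Let $n\to\infty$, then $t\to0$, then $K\to\infty$. Since $\kappa>0$ and $S<\infty$ almost surely, $e_n-G(x_n)$ tends to zero in probability. The same parameters, and so the same $G$, serve both problems. This proves parts 1 and 2.

With no new points, the same construction gives $\mathbb E\lambda\cdot\xi/n\le\sqrt{\bar\kappa}+o(1)$. Together with the lower bound in probability of Lemma 3.4, this proves part 3. ∎

## 4 An Interpretation in Terms of Random Polytopes

The following picture is not used in the proofs. The convex hull of $M\gg n$ Gaussian vectors in $\mathbb R^n$ resembles, in typical directions, their covariance ellipsoid enlarged by about $\sqrt{2\log(M/n)}$. This phenomenon goes back to Gluskin (1989) and underlies the analysis of noisy basis pursuit.

At resolution $h$ there are about $h^{-(d+1)}$ distinguishable units, against $n\asymp h^{-d}$ data points. If the units were Gaussian vectors, their $\ell_1$ ball would therefore resemble the kernel ellipsoid enlarged by $\sqrt{2\log(1/h)}$. This predicts both the spline and the logarithm in Theorem 3.1.

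The units are far from independent, and Lemma 3.3 takes the place of independence. Equality of optimal values would not by itself identify the minimizer. The second stage of Step 2 supplies this: the martingale bound stays sharp after a small fraction of the labels is perturbed in a direction chosen from the solution itself.

## 5 The Effect of Dimension

We begin with three facts about the Poisson spline that do not depend on Theorem 3.1.

Let $\kappa_j=\|\beta_j^*\|^2$, and let $\kappa_j^+$ be its value when the origin is added as a node. A least norm interpolant is orthogonal to every function vanishing on its nodes. The new spline is therefore $\beta_j^*-L_j\beta^*$, and
$$\kappa_j^+=\kappa_j+\kappa L_j^2.\tag{8}$$

Next, let $\Phi(\Pi)$ be integrable, increasing under addition of points, and satisfy $\Phi(c\Pi)=c^{-a}\Phi(\Pi)$. For example, $\kappa$ has $a=3$. Let $\Phi_j$ and $\Phi_j^+$ be its values on the other points as seen from $z_j$, without and with the origin. Then
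$$\mathbb E\sum_j(\Phi_j^+-\Phi_j)\le\frac ad\,\mathbb E\Phi.\tag{9}$$
This is the easy half of Russo's formula. Adding a Poisson process of intensity $\epsilon$ multiplies $\mathbb E\Phi$ by $(1+\epsilon)^{a/d}$. Keep only the gain from the event that exactly one added point lies in a given ball, let $\epsilon\to0$, and enlarge the ball. This gives
$$\mathbb E\int\big(\Phi(\Pi\cup\{z\})-\Phi(\Pi)\big)\,dz\le\frac ad\,\mathbb E\Phi,$$
which is (9) by the Mecke formula (Last and Penrose, 2017).

Finally, superposing $k$ independent copies of $\Pi$ shows that $k^{3/d}\kappa$ stochastically dominates the maximum of $k$ copies of $\kappa$. So a median $\mathfrak m$ of $\kappa$ satisfies
$$\mathbb P(\kappa>k^{3/d}\mathfrak m)\le1/k,\qquad\mathbb P(\kappa<k^{-3/d}\mathfrak m)\le2^{-k}.\tag{10}$$
Thus $1/\kappa$ has all moments, and $\mathbb E(\kappa/\mathfrak m)^a\to1$ as $d\to\infty$ for every real $a$.

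**Theorem 5.1.** *The variance $\sigma^2\,\mathbb ES$ of the limiting error in Theorem 3.1 is positive and finite for every $d\ge7$, and $d\,\mathbb ES\to3$ as $d\to\infty$.*

**Proof.** Finiteness follows from Lemma 3.2, and positivity from $\mathbb E[\kappa S]=3\bar\kappa/d$.

Put $\varrho_j=1-\kappa_j/\kappa_j^+$. For the nodes $\Pi\cup\{0\}$, this is the squared cosine of the angle between the splines at $0$ and at $z_j$. It is symmetric in these two nodes, so the Mecke formula gives
$$m(a):=\mathbb E\sum_j\varrho_j(\kappa_j^+)^a=\mathbb E\sum_j\varrho_j\kappa^a .$$
For $a\ge1$ we have $1-(1-\varrho)^a\ge\varrho$ and $(1-\varrho)^{-a}-1\ge a\varrho$. Applying (9) to $\kappa^a$ and $-\kappa^{-a}$, for $d>3a$, gives
$$m(a)\le\frac{3a}d\,\mathbb E\kappa^a,\qquad m(-a)\le\frac3d\,\mathbb E\kappa^{-a}.$$
By (8), $L_j^2=\varrho_j\kappa_j^+/\kappa$. For conjugate exponents $a,a'$, Hölder's inequality yields
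$$\mathbb ES\le m(a)^{1/a}m(-a')^{1/a'},\qquad\frac{3\bar\kappa}d=\mathbb E[\kappa S]\le(\mathbb ES)^{1/a'}m(a)^{1/a}.$$
By (10), every limit point of $d\,\mathbb ES/3$ lies in $[a^{-1/(a-1)},a^{1/a}]$. Let $a\to\infty$. ∎

**Corollary 5.2.** *If the predictions of $\hat f_n$ are clipped to a bounded interval containing the range of $f^*$, their mean squared error has limit superior at most $\sigma^2\,\mathbb ES=(3+o_d(1))\,\sigma^2/d$.*

**Proof.** The clipped squared error is at most $\min\{(\hat f_n(x)-f^*(x))^2,B\}$ for a constant $B$. Apply part 2 of Theorem 3.1. ∎

## 6 Discussion

The function space of a trained two-layer network is much larger than that of its untrained hidden layer. Yet when noisy labels on the sphere must be fitted exactly, and data are abundant, the two models predict alike.

The result has three limitations.

- Convergence is in probability. It determines the limit of every bounded continuous loss of the error, but gives only a lower bound for the unclipped squared loss.
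- The limit $n\to\infty$ is taken at fixed $d$, and we give no rate.
- The proof needs $d\ge7$, and it needs the family of units to have one more dimension than the data. It does not apply to inputs that fill an open set, or to networks without biases. We do not know the limit in those cases.

## Appendix A. Proof of Lemma 3.2

Put $s=(d+3)/2$. Functions with disjoint supports satisfy
$$\Big\|\sum_j f_j\Big\|^2\le2\sum_j\|f_j\|^2.\tag{11}$$
For integer $s$ the squared seminorm is additive. Otherwise it is a Gagliardo double integral, in which at most two of the functions contribute at each pair of points.

**Moments.** Equations (8) and (9) with $\Phi=\kappa$ give $\mathbb E[\kappa S]\le3\bar\kappa/d$.

Let $r_j$ be the smaller of $1$ and the distance from $z_j$ to the rest of $\Pi$. Applying (9) also to $\kappa\operatorname{dist}(0,\Pi)^{-a}$ gives
$$\mathbb E\,\kappa\sum_jL_j^2r_j^{-a}<\infty\qquad(0<a<d-3).$$
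Interpolate finitely supported values $(a_j)$ on $\Pi$ by a sum $f$ of bumps of radii $r_j/2$. By (11), both $\|f\|^2$ and $f(0)^2$ are at most $C\sum a_j^2r_j^{-3}$.

The function $f-\sum a_j\beta_j^*$ vanishes on $\Pi$ and has norm at most $\|f\|$. Its value at the origin is thus at most $\|f\|/\sqrt\kappa$ in size. By duality, $\sum L_j^2r_j^3\le C(1+1/\kappa)$. Hölder's inequality now gives
$$S^{1+a/3}\le C(1+1/\kappa)^{a/3}\sum_jL_j^2r_j^{-a}.$$
Since $1/\kappa$ has all moments, $S$ has all moments of order below $d/3$.

**Cutting off.** We need a version of the screening effect in kriging (Stein, 2002). Let $\chi_R(z)=\chi_1(z/R)$ be a smooth radial cutoff, with values in $[0,1]$, equal to $1$ on $B_R$ and supported in $B_{2R}$. We show that $\|\chi_R\beta^*\|^2\to\kappa$ almost surely.

By Borel–Cantelli, for large $R$ every ball of radius $\sqrt{\log R}$ centered in $B_{3R}$ meets $\Pi$. Cover $B_{2R}$ by cubes of side $\log R$ and rescale each to unit size. On such a cube, $\beta^*$ differs from a polynomial of degree below $s$ by at most a constant times its local seminorm, both in $H^s$ and uniformly. The zeros of $\beta^*$ are $o(1)$-dense in the cube, so the polynomial obeys the same bound. Summing over cubes,
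$$\int_{B_{2R}}|\nabla^j\beta^*|^2\le(\log R)^C\kappa\qquad(j<s).$$

Let $k=\lfloor s\rfloor$. In $\nabla^k(\chi_R\beta^*)$, every term in which a derivative hits $\chi_R$ therefore tends to zero in $H^{s-k}$. For integer $s$ this gives $\limsup\|\chi_R\beta^*\|^2\le\kappa$.

For half-integer $s$, multiplying $\nabla^k\beta^*$ by $\chi_R$ increases its Gagliardo seminorm by at most the square root of
$$\iint|\nabla^k\beta^*(z)|^2\frac{|\chi_R(z)-\chi_R(z')|^2}{|z-z'|^{d+1}}\,dz\,dz'\le\frac CR\int|\nabla^k\beta^*|^2\min\{1,(R/|z|)^{d+1}\}\,dz .$$
This also tends to zero. The reverse inequality holds because $\chi_R\beta^*$ has the prescribed values on $\Pi\cup\{0\}$.

**The rule.** We make four approximations in turn. Each changes the quantities in properties 2 and 3 by as little as we wish.

*First*, use $\chi_R\beta^*$ when its squared norm is at most $R$ and close to $\kappa$, and use $0$ otherwise. For property 3, use dominated convergence, since now $|\beta_j(0)|\le|L_j|$.

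These functions have a common bounded, compactly supported envelope. From now on, a change on a sufficiently rare event, within a fixed rapidly decreasing envelope, is harmless. Indeed, the resulting sum in property 3 has small mean by the Mecke formula, and bounded higher moments.

*Second*, make the integral zero. Among the $10M$ unit lattice cubes nearest the origin, choose $M$ empty ones, and subtract an equal share of the integral by a smooth bump inside each. Output $0$ in the unlikely event that there are too few empty cubes. The bumps have height $O(1/M)$. By (11), the norm changes by $O(M^{-1/2})$. The quantity in property 3 changes by the same order, since the bumps lie in a ball of volume $O(M)$.

*Third*, smoothly remove frequencies below $\epsilon$ and above $1/\epsilon$. Because the integral is zero, the low frequency part is at most
$$C\epsilon^{d+1}W(\epsilon z)\le C\sqrt\epsilon\,W(z).$$
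So each function is a limit of profiles in the norm $\|\beta\|+\sup|\beta|/W$. The profiles are separable in this norm, so finitely many of them give an arbitrarily good approximation outside a rare event. On that event output $0$. Property 1 now holds with $\eta/2$.

*Fourth*, a finite-valued measurable function of $\Pi$ agrees, outside a rare event, with a function of the occupied cubes in a large fine grid. Use that function, but output $0$ if an occupied cube meets the bounded set $\{|\beta|>\eta W\}$. This enforces property 1 for every configuration. For a fine enough grid, it has no effect where the two functions agree. ∎

## Appendix B. Proof of Lemma 3.3

Fix $b_0\le1$ and a smooth probability density $\chi$ with compact support in $(-b_0,b_0)$. For $w=(\sqrt{1-t^2}\,\omega,t)$ define
$$A(w,s)=\frac{\chi(t)}{p(t)(1-t^2)}\,P_\beta\Big(\omega,\frac s{\sqrt{1-t^2}}\Big),\qquad\alpha_{\beta,O}(w,b)=r^{-2}A\Big(O^{-1}w,\frac{b-w\cdot x_O}r\Big).$$
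Let $\Theta=\mathbb S^d\times[-b_0,b_0]$ and
$$\phi_{\beta,O}(x)=\int_\Theta\alpha_{\beta,O}(u)\,[w\cdot x-b]_+\,du .$$
The tails of $\alpha$ outside $\Theta$ are smaller than any power of $r$. Including them, the integral equals $\Psi(O^{-1}(x-x_O)/r)$, where $\Psi(v)=\int A(w,s)[w\cdot v-s]_+\,dw\,ds$.

The Fourier transform of $A$ in $s$ is smooth and compactly supported away from zero, so $\Psi$ is a Schwartz function on $\mathbb R^{d+1}$. A change of variables gives $\Psi(z,0)=\beta(z)$. This proves (1). For every $K$ we also have
$$r^3\|\alpha_{\beta,O}\|_2^2=\|\beta\|^2\int\frac{\chi^2}{\tilde p},\qquad r^3|\langle\alpha_{\beta,O},\alpha_{\beta',O'}\rangle|\le C_K\Big(1+\frac{|x_O-x_{O'}|}r\Big)^{-K}.\tag{12}$$
For the second bound, Plancherel's theorem in $b$ expresses the rescaled inner product as the Fourier transform of a $C_c^\infty$ function at $(x_O-x_{O'})/r$.

In both problems the cost is at most a constant times the $L^2$ norm of the coefficients. So (12) proves the claim about separated points. In Problem 2 the constant is one. There (2) follows from orthogonality of martingale increments, with $b_0=1$ and $\chi$ close to $\tilde p/\int\tilde p$.

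It remains to prove (2) for Problem 1. Fix a small $\epsilon>0$ and put $\epsilon_1=\epsilon/(2d+2)$. Choose $b_0$ small and $\chi$ nearly uniform, so that
$$2b_0\int\chi^2/\tilde p\le(1+\epsilon)/p(0).$$
Write $\Lambda=\log(1/r)$, and $\lessapprox$ for inequality up to a power of $\Lambda$. Write $\mathbb E_i$ for expectation given $\mathcal F_i$. Put $\tilde\alpha=r^{3/2}\alpha/\sqrt m$ and
$$\Delta_i=c_i\tilde\alpha_i-\mathbb E_{i-1}c_i\tilde\alpha_i,\qquad M_k=\sum_{i\le k}\Delta_i,\qquad M=M_m,\qquad Q=\sum_i\mathbb E_{i-1}c_i^2\tilde\alpha_i^2 .$$
These are functions of $u$, with $|\Delta_i|\le C\sqrt r$ and $Q\le CD$. By (12), it suffices to show
$$\mathbb E\sup_{\lambda\in\mathcal D_1}\int_\Theta Z_\lambda M\le\frac{\big(2b_0\,\mathbb E\int Q\big)^{1/2}+o(1)}{(1-\epsilon)\sqrt{2\Lambda}}.\tag{13}$$

**Step 1: a finite dimensional space.** Let $J=r^{-1-\epsilon_1/(2d)}$. Let $\mathcal T$ be convolution in $w$ with a Jackson kernel: a nonnegative polynomial in $w\cdot w'$ of degree $O(J)$, with integral one and second moment $O(J^{-2})$. Then
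$$\|\tilde\alpha-\mathcal T\tilde\alpha\|_2\le C\|\nabla_w\tilde\alpha\|_2/J,\qquad\text{so}\qquad\mathbb E\|M-\mathcal TM\|_2^2\le C(Jr)^{-2}.$$
We may thus replace $Z_\lambda$ by $\mathcal TZ_\lambda$ in (13). This function is still bounded by one. By the Funk–Hecke formula, it depends only on the spherical harmonic moments of $\lambda$ of degree $O(J)$. It therefore lies in a fixed space $V\subset L^2(\Theta)$ with
$$\dim V\le Cr^{-d-\epsilon_1/2}.$$

**Step 2: a stopped product.** We use a Riesz product, truncated as in second moment arguments for multiplicative chaos (Kahane, 1985; Berestycki, 2017). Fix $0<\gamma\lessapprox1$, put $B=r^{\epsilon-1}$, and define
$$\mathcal E_0=1,\qquad\mathcal E_i=\mathcal E_{i-1}\big(1+\gamma\Delta_i\mathbf 1\{\mathcal E_{i-1}<B\}\big),\qquad\mathcal E=\mathcal E_m .$$
For each $u$ this is a positive martingale of mean one, bounded by $2B$. Let $\Gamma_i(u,u')=\mathbb E\,\mathcal E_i(u)\mathcal E_i(u')-1$.

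Call $u,u'$ *near* if $\min|u\pm u'|\le r^{1-\epsilon_1}$, and *far* otherwise. The units near a given one have volume at most $Cr^{d+1-\epsilon/2}$.

For a far pair, consider the slabs of width $\tau=r^{1-\epsilon_1/4}$ around the two hyperplanes. Either they are disjoint on the sphere, or their normals make an angle of at least $cr^{1-\epsilon_1}$. Two-dimensional marginals of the sphere have bounded density, so the intersection has measure at most $C\tau^2/r^{1-\epsilon_1}$. The density condition and the rapid decay of $A$ give
$$|\mathbb E_{i-1}\Delta_i(u)\Delta_i(u')|\lessapprox r^{\epsilon_1/2}/m .$$
Multiplying over $i$,
$$|\Gamma_i|\lessapprox r^{\epsilon_1/2}\ \text{ for far pairs},\qquad|\Gamma_i|\le2B\ \text{ always}.\tag{14}$$
In particular, for any deterministic $\varphi$,
$$\mathbb E\Big|\int_\Theta(\mathcal E-1)\varphi\Big|^2\lessapprox r^{\epsilon_1/2}\|\varphi\|_1^2+r^d\|\varphi\|_2^2.\tag{15}$$

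Now decompose
$$M=a-\gamma^{-1}-e,\qquad a=\gamma^{-1}+\sum_i\mathcal E_{i-1}\Delta_i,\qquad e=\sum_i(\mathcal E_{i-1}-1)\Delta_i .$$
The sum defining $a$ telescopes until the product stops, so
$$|a|\le\mathcal E/\gamma+2\,\mathcal E\,\mathbf 1\{\mathcal E\ge B\}\max_k|M_k|.\tag{16}$$

**Step 3: $e$ is nearly orthogonal to $V$.** Let $P_V(u,u')$ be the kernel of the orthogonal projection onto $V$. Let
$$k_\beta(u,u')=m\int\tilde\alpha_{\beta,O}(u)\,\tilde\alpha_{\beta,O}(u')\,dO .$$
Then $|k_\beta|\le C$, and (12) gives $\|k_\beta\|_2^2\le Cr^d$. For a fixed set $U\subset\Theta$, martingale orthogonality and the density condition give
$$\mathbb E\|P_V(\mathbf 1_Ue)\|_2^2\le\frac{CD}m\sum_{i,\beta}\iint|\Gamma_{i-1}P_Vk_\beta| .$$
On far pairs use (14), Cauchy–Schwarz and $\|P_V\|_2^2=\dim V$. On near pairs use $2|P_V(u,u')|\le P_V(u,u)+P_V(u',u')$. We obtain
$$\mathbb E\|P_V(\mathbf 1_Ue)\|_2^2\lessapprox r^{\epsilon_1/2}(r^d\dim V)^{1/2}+r^{d+\epsilon/2}\dim V\lessapprox r^{\epsilon_1/4}.\tag{17}$$

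**Step 4: $Q$ is close to a slowly varying function.** Let $\ell=(D\Lambda)^{-5}$. Let $\bar Q$ be $Q$ averaged in $b$ against a smooth probability density of width $\ell$. Its Lipschitz constant on $\Theta$ is at most $CD\ell^{-2}$. We claim that
$$\mathbb E\int_\Theta\mathcal E\,(Q-\bar Q)^2\le CD^2\ell.\tag{18}$$

Let $g_{\beta,O}$ be $m\tilde\alpha_{\beta,O}^2$ minus its average in $b$ against the same density. Then $Q-\bar Q=\sum_\beta\int g_{\beta,O}\,\rho_\beta(O)\,dO$ for random weights $0\le\rho_\beta\le CD$. It therefore suffices to bound
$$\iint\mathbb E\Big|\int_\Theta\mathcal E\varphi\Big|\,dO\,dO'\le C\ell,\qquad\varphi=g_{\beta,O}\,g_{\beta',O'} .$$
We have $\|\varphi\|_\infty\le Cr^{-2}$ and $\iint\|\varphi\|_1\,dO\,dO'\le C$. So (15) lets us replace $\mathcal E$ by $1$, with an error that is a positive power of $r$.

Write $g_{\beta,O}(w,b)=G(w,b-w\cdot x_O)$, and define $G'$ likewise. Then $\int G(w,s)\,ds=0$. Both $G$ and $G'$ have $C^1$ norm in $w$ bounded by a function $\psi(s)$ with $\int\psi\le C$ and $\int|s|\psi\le C\ell$.

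Let $H(s,s';\tau)$ be the density at $\tau$ of the image of $G(w,s)G'(w,s')\,dw$ under $w\mapsto w\cdot(x_O-x_{O'})$. Up to negligible tails,
$$\int_\Theta\varphi=\iint H(s,s';s'-s)\,ds\,ds' .$$
Comparing a parallel of the sphere with its equator gives
$$|H(s,s';\tau)-H(s,s';0)|\le C|\tau|\,|x_O-x_{O'}|^{-2}\psi(s)\psi(s').$$
Since $\int H(s,s';0)\,ds=0$, we get $|\int\varphi|\le C\ell\,|x_O-x_{O'}|^{-2}$. This is integrable in $O,O'$, which proves (18).

**Step 5: choosing $\gamma$.** Partition $\Theta$ into $\lessapprox1$ fixed cells, on each of which $\bar Q$ varies by at most $1/\Lambda$. On each cell $U$ choose a multiple $Q_U$ of $1/\Lambda$ with
$$\bar Q+1/\Lambda\le Q_U\le\bar Q+3/\Lambda,$$
and use the decomposition of Step 2 with $\gamma_U=(1-\epsilon)\sqrt{2\Lambda/Q_U}$. This choice is random, but it has only $O(D\Lambda)$ possible values. We bound each error by summing over all of them.

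For $Z\in V$ with $|Z|\le1$,
$$\int_UZM\le\int_U|a|-\gamma_U^{-1}\int_UZ+C\|P_V(\mathbf 1_Ue)\|_2 .$$
Average this with the same inequality for $(-Z,-M)$, which has the same $Q$. The middle terms cancel, and the last terms are negligible by (17). It remains to integrate (16).

By Freedman's inequality, $\max_k|M_k(u)|\le\sqrt D\Lambda$ outside an event of probability $2e^{-c\Lambda^2}$. That event is negligible, since all quantities are bounded by a power of $1/r$.

For a fixed value of $Q_U$, Taylor expansion shows that
$$\mathcal E_k^{1+\epsilon}\exp\Big(-(1+o(1))\tfrac{\epsilon(1+\epsilon)}2\gamma^2\sum_{i\le k}\mathbb E_{i-1}\Delta_i^2\Big)$$
is a supermartingale. Therefore
$$\mathbb E\,\mathcal E\,\mathbf 1\{\mathcal E\ge B,\ Q\le Q_U\}\le B^{-\epsilon^3+o(1)}.$$
On $\{Q>Q_U\}$ we have $Q-\bar Q\ge1/\Lambda$, and (18) applies. The second term of (16) thus has total expected integral at most
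$$C\sqrt D\Lambda\cdot D\Lambda\cdot\Lambda^2D^2\ell=O(1/\Lambda).$$

By (15), the first term integrates to $\sum_U|U|/\gamma_U$, up to a negligible error. Finally,
$$\sum_U\frac{|U|}{\gamma_U}\le\frac{\int_\Theta(\bar Q+3/\Lambda)^{1/2}}{(1-\epsilon)\sqrt{2\Lambda}},$$
and Cauchy–Schwarz gives (13). ∎

## Appendix C. Proof of Lemma 3.4

A *stencil* is a finitely supported measure $\mu$ on $\mathbb R^d$ that annihilates affine functions. Put $Z_\mu(\omega,s)=\int[\omega\cdot z-s]_+\,d\mu(z)$. Then $\mu(\beta)=\langle Z_\mu,P_\beta\rangle$. The function $Z_\mu$ is even and the $P_\beta$ are dense among even functions, so the dual norm of $\mu$ is $\|\mu\|_*=\|Z_\mu\|_2$. Hilbert space duality gives
$$\kappa=\sup\big\{2\mu(\{0\})-\|\mu\|_*^2:\ \mu\text{ a stencil on }\Pi\cup\{0\}\big\}.$$
Let $\mu$ be the maximizer among stencils supported in $B_L$ with total variation at most $L$. Put $m_1=\mathbb E\mu(\{0\})$ and $m_2=\mathbb E\|\mu\|_*^2$. By monotone convergence,
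$$m_1^2/m_2\ge2m_1-m_2\to\bar\kappa\qquad(L\to\infty).$$
So it suffices to prove the lemma with $m_1^2/m_2$ in place of $\bar\kappa$.

Make this choice around each $x_i$, at scale $h$ and in a random frame. This gives measures $\mu_i$ on the sample, which form the rows of a matrix $B$. The variance of $\xi^\top B\xi$ is $O(n)$, and $\mathbb E|B\xi|^2=O(n)$. So, with probability tending to one,
$$\xi^\top B\xi=(m_1+o(1))\,n,\qquad|B\xi|\le\sqrt n\log n.$$

Let $z(u)=(Z_{\mu_i}(u))_i\in\mathbb R^n$. Writing $O_i^{-1}w=(\sqrt{1-t^2}\,\omega,t)$, we have
$$z_i(u)=h\sqrt{1-t^2}\;Z_\mu\Big(\omega,\frac{b-t}{h\sqrt{1-t^2}}\Big)+O(h^2).$$
The first term vanishes unless $|b-t|\le Lh$. The frame is independent of the configuration seen from it, so uniformly in $u$,
$$\mathbb E|z(u)|^2=nh^3\big(\tilde p(b)\,m_2+o(1)\big).\tag{19}$$

For Problem 2, duality gives $F_2(\xi)\ge\xi^\top B\xi/\|\xi\cdot z\|_{L^2(\mathcal U)}$. The claim follows from (19) and Jensen's inequality for $x\mapsto x^{-1/2}$.

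For Problem 1, fix a small $\epsilon>0$. Let $\mathcal N$ be an $h^{1+\epsilon}$-net of $\mathcal U$ of size $O(h^{-(d+1)(1+\epsilon)})$, and let $k=\lceil n^{1-\epsilon}\rceil$. Call $u\in\mathcal N$ *exceptional* if
$$|z(u)|^2>V_0:=(1+\epsilon)\,nh^3p(0)\,m_2 .$$
Resampling one point affects only the stencils within $O(h)$ of its two positions. The Efron–Stein inequality thus gives $\operatorname{Var}|z(u)|^2\le Cnh^5$. Since $\tilde p\le p(0)$, each unit is exceptional with probability $O(h^{d-1})$. With probability tending to one, there are at most $k$ exceptional units.

With the same probability, every slab of width $O(h)$ contains $O(nh)$ points. Rounding $u$ to $\mathcal N$ then changes $z(u)$ by $O(h^\epsilon\sqrt{V_0})$. The rounding errors have covering numbers polynomial in $n$ at precision $1/n$, so their Gaussian width is $o(\sqrt{V_0})$.

Let $\mathcal C$ be the sum of their symmetric convex hull and the set
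$$\Big\{\sum_{u\in\mathcal N\text{ not exceptional}}a_uz(u):\ \sum|a_u|\le1,\ |a_u|\le1/k\Big\}.$$
The supremum of $\xi\cdot c$ over this last set is the average of the $k$ largest values of $|\xi\cdot z(u)|$. For any $\gamma>0$, that average is at most $\gamma^{-1}\log\big(k^{-1}\sum_ue^{\gamma|\xi\cdot z(u)|}\big)$. Take expectations given the inputs and optimize $\gamma$. The Gaussian width of $\mathcal C$ is at most
$$(1+o(1))\sqrt{2V_0\log(2|\mathcal N|/k)}\le(1+C\epsilon)\sqrt{nm_2}\,N_1(h).$$

Suppose $F_1(\xi)\le F_0$ for a deterministic $F_0$. Apply $B$ to an optimal network and round its units. Let $I$ consist of the exceptional units and those with coefficient larger than $F_0/k$ in size. Let $P_I$ project onto the span of their vectors $z(u)$. Then $|I|\le2k$, and
$$P_I^\perp B\xi\in F_0P_I^\perp\mathcal C\cap\{|c|\le\sqrt n\log n\}.$$
There are $e^{O(k\log n)}$ possible sets $I$, and projection does not increase Gaussian width. Gaussian concentration and a union bound therefore give, with probability tending to one, that any such $I$ satisfies $|P_I\xi|\le\sqrt k\log n$ and
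$$\xi^\top P_I^\perp B\xi\le F_0(1+C\epsilon)\sqrt{nm_2}\,N_1(h)+o(n).$$
The left side is $(m_1+o(1))n$. So $F_1(\xi)\le F_0$ has vanishing probability when $F_0=(1-C'\epsilon)\,m_1\sqrt{n/m_2}/N_1(h)$. Let $\epsilon\to0$. ∎

## Appendix D. Proof of Lemma 3.5

Choose $0<\nu<1/d$ with
$$\gamma:=\frac12+\frac3{2d}+4\nu<\frac1{q'}.$$
Let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the sorted absolute values of a normalized dual vector. It suffices to show that $\max_m(m/n)^\gamma\lambda_m^*<C_0$ for a large constant $C_0$.

If this fails, we may scale $\lambda$ down so that the maximum equals $C_0$. Let it be attained at $m=\epsilon n$. Then the $m$ largest coordinates have size at least $C_0\epsilon^{-\gamma}$, and $\sum|\lambda_i|\le C_0n/(1-\gamma)$.

For a small constant $c$, put
$$r_1=h(c\epsilon)^{1/d+\nu},\qquad r=h(c\epsilon)^{1/d+2\nu}.$$
The number of pairs of sample points closer than $r_1$ has mean at most $Cn(c\epsilon)^{1+d\nu}$. Its variance obeys the same bound, because the indicators are pairwise independent. Apply Chebyshev's inequality and sum over dyadic $m$. With probability tending to one, for every $m$, at most $m/10$ points have a neighbor within $r_1$.

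We work on this event. Let $I$ be the set of indices among the largest $m$ that have no such neighbor, so that $|I|\ge0.9m$.

Fix a profile with $\beta(0)=1$. For $i\in I$, let $\phi_i$ be its version at scale $r$ in a random frame at $x_i$. By (1), $\phi_i(x_i)=1+o(1)$. Taking $K$ large in (1), at every sample point $x_k$,
$$\sum_{i\in I\setminus\{k\}}|\phi_i(x_k)|\le C(r/r_1)^K\le Cc\epsilon.\tag{20}$$

*Case 1: $\epsilon^\nu\le1/\log n$.* Take $g=\sum_{i\in I}\operatorname{sign}(\lambda_i)\phi_i$. For small $c$, (20) and the last claim of Lemma 3.3 give
$$\tfrac12C_0\epsilon^{1-\gamma}\le\lambda(g)/n\le C\sqrt{\epsilon\log n}\,(h/r)^{3/2}\le C_c\,\epsilon^{1-\gamma+\nu}\sqrt{\log n}.$$
This is impossible for large $n$.

*Case 2: $\epsilon^\nu>1/\log n$.* Suppose a violation of this kind has probability at least $1/n$. Then some fixed $m$, set $I$ and pattern of signs occur on an event of probability at least
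$$n^{-2}(3e/\epsilon)^{-m}\ge(10/\epsilon)^{-m}.$$
Condition on this event. Reveal the frames indexed by $I$ in turn, let $c_i$ be the fixed signs, and skip at level $D=(30/\epsilon)^{3/2}$. By (3), at most $2m/3$ steps are skipped on average, so at least $m/5$ are kept.

Let $g$ be the resulting martingale sum. Its subtracted conditional means add up to at most $CmDr^d\le Cc\sqrt\epsilon$ at every point. Since $1-\gamma<1/2$, this bound and (20) give, for small $c$,
$$\mathbb E\lambda(g)/n\ge\tfrac1{10}C_0\epsilon^{1-\gamma}.$$
Both $D$ and $h/r$ are bounded by powers of $\log n$, so (2) applies. It gives
$$\mathbb E\lambda(g)/n\le C\sqrt\epsilon\,(h/r)^{3/2}\le C_c\,\epsilon^{1-\gamma}.$$
This is a contradiction when $C_0$ is large. ∎
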